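# Scheduling Unit Jobs with Machine Conflicts: Hardness Starts at Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with machine conflicts, every job begins and ends with a blocking time, and machines that are adjacent in a conflict graph must never block simultaneously. Buchem, Kleist and Schmidt genannt Waldschmidt minimize the makespan of unit jobs on bipartite conflict graphs, and hence on trees, in polynomial time.

We show that this result is best possible in terms of treewidth. With the number of jobs encoded in binary, the decision problem for unit jobs is PSPACE-complete on cactus graphs, even if bandwidth and cycle lengths are bounded by a (large) constant. With unary encoding, it is NP-complete. Moreover, there are cacti on $m$ machines whose maximum throughput requires period $2^{\Omega(m)}$, whereas period 12 suffices on bipartite graphs. The proofs rest on a universality theorem: every satisfiable Boolean constraint between consecutive time steps is encoded by the periodic schedules of maximum throughput of some cactus.

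## 1 Introduction

Machines that work side by side often share the equipment that loads and unloads them. Buchem, Kleist and Schmidt genannt Waldschmidt [2] model this situation by a conflict graph on the machines. Their results tie the difficulty of scheduling to that of finding large unions of independent sets. Such sets are the source of their hardness results and the input of their approximation algorithms. For unit jobs on bipartite graphs, they obtain an exact algorithm.

One may therefore hope for exact algorithms on other graph classes where independent sets are easy to find, above all on tree-like graphs. We show that this hope fails already for trees of short cycles.

**The problem.** An instance of SMC-Unit consists of a graph $G$ on $m$ machines and a number $n$ of jobs. Each job consists of three consecutive phases of length one, of which the first and the last are *blocking*. A schedule assigns to each job a machine and a non-negative starting time. Jobs on the same machine must not overlap, and neither may blocking phases on adjacent machines. We write $\mathrm{OPT}(G,n)$ for the minimum makespan. The decision problem asks whether $\mathrm{OPT}(G,n)\le T$ for a given $T$. As in the exact algorithms of [2], $n$ is encoded in binary unless stated otherwise.

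A *cactus* is a connected graph in which every edge lies on at most one cycle. Cacti are outerplanar and have treewidth at most two.

### 1.1 Our Contribution and Organization

Our main result is that SMC-Unit is PSPACE-complete on cacti of bounded bandwidth and bounded cycle length, and NP-complete on them for unary $n$ (Theorem 5.1). Since graphs of treewidth one are bipartite, this locates the treewidth at which the problem becomes hard. The hardness persists for additive error $n^{1-\gamma}$ with any fixed $\gamma>0$. It does not persist for constant relative error, because bounded treewidth allows for an approximation scheme (Proposition 5.5). We also show that the period needed for maximum throughput is $2^{\Theta(m)}$ in the worst case, already on cacti (Theorem 5.4).

All jobs are identical, all machines are identical, and a conflict has neither a direction nor an adjustable delay. Moreover, the pieces of a cactus communicate through single machines. All structure must therefore be created by optimality.

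In Section 2, we pass from makespan to throughput and show how to turn optimality into a hard constraint. In Section 3, we build clocks of arbitrarily long period from odd cycles. In Section 4, we use the clocks to develop a calculus of periodic sets, which leads to the universality theorem (Theorem 4.5). In Section 5, we chain finitely many types of the resulting gadgets to simulate a Turing machine.

### 1.2 Related Work

*Scheduling with machine conflicts* was introduced in [2], which is the closest earlier work. Unless $\mathrm P=\mathrm{NP}$, SMC-Unit has no $O(m^{1-\varepsilon})$-approximation on general graphs [2, Theorem 3.5]. That reduction starts from maximum induced bipartite subgraphs, which are easy to find on cacti. On connected bipartite graphs, some optimal schedule consists of repeated blocks of length 12 and one block of length at most 20 [2, Section 4.2]. Our clocks build on the observation in [2] that two different patterns are equally efficient on the star $K_{1,3}$.

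*Scheduling with a common server* for loading and unloading corresponds to complete conflict graphs. Hasani and Werner [5] prove NP-completeness for two machines and jobs of varying lengths.

*PSPACE-complete periodic problems* go back to Orlin [9]. Examples in scheduling are cyclic routing [6] and pinwheel scheduling [3], where the tasks carry individual numerical data. Wrochna [10] simulates the tape of a Turing machine by a path of constant-size gadgets to prove hardness of reconfiguration problems in bounded bandwidth. Section 5 follows this idea.

The tools of Section 2 are standard in spirit. For cycle means and critical arcs, see [1, 7]; state graphs are also used for wireless link scheduling with delays [8]. Enforcing optimality by taking many copies is a common device in valued constraint satisfaction [4].

## 2 Periodic Schedules and Throughput

In this section, we collect general tools. By [2, Lemma 4.1], every schedule can be made to have integral starting times without increasing its makespan. We consider only such schedules.

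**Tracks.** *Slot* $t$ is the interval $[t,t+1]$. A job starting at $s$ *occupies* the slots $s,s+1,s+2$. It *blocks* $s$ and $s+2$, and $s+1$ is its *middle slot*. A *track* is a periodic set $X\subseteq\mathbb Z$ of starting times, any two of which differ by at least 3. Its density is denoted by $d(X)$, and its unoccupied slots are *idle*. Two tracks are *compatible* if they block no common slot. Equivalently, no element of one differs from an element of the other by $0$ or $\pm2$.

**Tight schedules.** A *periodic schedule* of $G$ assigns tracks to the machines such that adjacent machines have compatible tracks. Its *throughput* is the sum of the densities. Let $\rho(G)$ be the maximum throughput, and call a periodic schedule *tight* if it attains $\rho(G)$.

To see that the maximum exists, note that all constraints concern starting times at distance at most two. The *state graph* of $G$ has a vertex for each feasible way of starting jobs at two consecutive times. It has an arc for each feasible way of doing so at three consecutive times, weighted by the number of jobs started at the third. Periodic schedules correspond to closed walks, and closed walks decompose into simple cycles. Hence $\rho(G)$ is the maximum mean weight of a simple cycle. In particular, it is rational, and some tight schedule has period at most $3^m$.

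**Lemma 2.1.** *For all $G$ and $n$, we have $n/\rho(G)\le \mathrm{OPT}(G,n)\le\lceil n/\rho(G)\rceil+2$.*

*Proof.* Repeating an optimal schedule yields throughput $n/\mathrm{OPT}(G,n)$, which proves the lower bound. In a tight schedule, $T-2$ consecutive starting times hold $\rho(G)(T-2)$ jobs on average. These jobs form a schedule of makespan at most $T$. ∎

**Observation 2.2.** *Let the vertices of $G$ be partitioned into induced subgraphs $G_1,\dots,G_k$. Then $\rho(G)\le\sum_i\rho(G_i)$. If some periodic schedule of $G$ is tight on every $G_i$, then the tight schedules of $G$ are exactly those with this property.*

Schedules of nearly maximum throughput look like tight schedules most of the time.

**Lemma 2.3.** *For every graph $G$, there is $\varepsilon_G>0$ such that each periodic schedule $\Pi$ of $G$ has a periodic set $E\subseteq\mathbb Z$ of exceptional times with the following properties.*

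1. *The throughput of $\Pi$ is at most $\rho(G)-\varepsilon_G\,d(E)$.*
2. *On every finite interval disjoint from $E$, the starting times of $\Pi$ agree with those of some tight schedule.*

*Proof.* Let the cost of an arc of the state graph be $\rho(G)$ minus its weight. No cycle has negative cost. Call an arc *critical* if it lies on a cycle of cost zero, and let $E$ be the set of times at which $\Pi$ uses a non-critical arc. Let $\varepsilon_G$ be the least positive mean cost of a simple cycle.

Decompose one period of $\Pi$ into simple cycles. Every use of a non-critical arc belongs to a cycle of positive cost, which gives (1). For every critical arc, there is a walk of opposite cost from its head to its tail. Thus every walk of critical arcs extends to a closed walk of cost zero, which gives (2). ∎

**Filters.** A *filter* is a cactus $F$ with a distinguished vertex $z$. A periodic schedule of $F$ is *admissible* if it is tight on $F-z$. It is *best* if it also maximizes the density of $z$ among the admissible schedules. The filter *accepts* the tracks that $z$ has in admissible schedules. Gluing several filters at $z$ yields a filter that accepts exactly the tracks accepted by all of them.

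**Lemma 2.4 (Amplification).** *For every filter $(F,z)$, there is a cactus containing $F$ whose tight schedules, restricted to $F$, are exactly the best schedules of $F$. It consists of copies of $F$ glued at $z$.*

*Proof.* Associate with each periodic schedule of $F$ the pair $(\theta,d)$ of its throughput on $F-z$ and its density on $z$. All these pairs lie in the convex hull of the finitely many pairs that come from simple cycles of the state graph. The best schedules are those attaining the lexicographically largest pair $(\theta^*,d^*)$. For a sufficiently large integer $W$, this pair is the unique maximizer of $W\theta+d$ on the hull.

Glue $W$ copies of $F$ at $z$. The throughput of a periodic schedule is the average of $W\theta+d$ over the copies. It is thus at most $W\theta^*+d^*$, with equality if and only if the schedule is best on every copy. Any best schedule can be used on all copies at once. ∎

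Finally, we relate the jobs of a machine to the idle slots of its neighbors.

**Lemma 2.5.** *Let $X$ and $Y$ be compatible tracks. Every job of $X$ blocks an idle slot of $Y$, and hence $d(X)\le1-3d(Y)$. If equality holds, then blocking is a bijection between the jobs of $X$ and the idle slots of $Y$, and $Y$ has no three consecutive idle slots.*

In the case of equality, we say that $X$ *saturates* $Y$.

*Proof.* Let $s\in X$. Each of the slots $s$ and $s+2$ is an idle or a middle slot of $Y$, and two middle slots cannot have distance two. Distinct jobs of $X$ block distinct slots, and the idle slots of $Y$ have density $1-3d(Y)$. This gives the inequality and, by periodicity, the bijection. The last statement holds because no track blocks three consecutive slots: every blocked slot is next to a middle slot. ∎

Let $I\neq\emptyset$ be a periodic set in which all gaps between consecutive elements belong to $\{4,7,10,\dots\}$. We write $\mathrm{fill}(I)$ for the track whose set of idle slots is $I$. All slots in $I\pm2$ are middle slots of this track. Therefore,

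$$\text{a track } X \text{ is compatible with } \mathrm{fill}(I)\iff X\subseteq I\cup(I-2).\tag{1}$$

## 3 Clocks from Odd Cycles

In this section, we construct cacti that generate a prescribed period. The building block is the star $K_{1,3}$. Averaging Lemma 2.5 over its three edges shows that its throughput is at most 1, with equality if and only if the center saturates every leaf.

**Runs.** A *run* is a set $\{a,a+4,a+8,\dots,b\}$. Its *span* is $[a,b]$, and its parity is that of $a$.

**Lemma 3.1.** *Let $X$ and $Y$ be compatible tracks, and let $X$ block all slots of a run $Q$.*

1. *If $Y$ has no three consecutive idle slots, then $Y$ is idle on $Q+\delta$ for some $\delta\in\{-2,0,2\}$.*
2. *If $Y$ blocks all slots of a run $Q'$ of the same parity, then $Q$ and $Q'$ have disjoint spans.*

*Proof.* (1) Let $[a,b]$ be the span of $Q$. No job of $Y$ starts in $\{a-2,a,a+2,\dots,b\}$, as it would block a slot of $Q$. Let $t,t+4\in Q$. If $t$ is idle in $Y$, then a job starts at $t+1$ or $t+2$, hence at $t+1$, and so $t+4$ is idle. The converse follows by symmetry. Thus either all slots of $Q$ are idle, and we are done, or all are middle slots of $Y$.

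In the second case, the slots $a+2,a+6,\dots,b-2$ are idle. The $|Q|$ jobs of $X$ that block $Q$ block $|Q|$ distinct idle slots among $a-2,a+2,\dots,b+2$. Hence $a-2$ or $b+2$ is idle as well.

(2) Otherwise, some slot $t$ of one run lies in the span of the other run. The other run then contains $t$, or it contains both $t-2$ and $t+2$. The job that blocks $t$ also blocks $t-2$ or $t+2$, contradicting compatibility. ∎

For $r\ge1$, let $P=4r+3$ and $R=\{0,4,\dots,4r-4\}+P\mathbb Z$. Modulo $P$, the differences between $R+4r$ and $R$ are $4,8,\dots,8r-4$. None of these is congruent to $0$ or $\pm2$, since $P$ is odd and $8r-4<2P-2$. Hence

$$R\text{ and }R+4r\text{ are compatible.}\tag{2}$$

**Lemma 3.2 (Clock).** *For every $r\geq1$, there is a cactus $H_r$ with a vertex $h$ whose tracks in tight schedules are exactly the translates of $\mathrm{fill}(R)$.*

*Proof.* Let $k=2r$. Take $k$ stars $K_{1,3}$ with centers $u_i$ and distinguished leaves $h_i$. Add a vertex $z$ and the edges needed to form the odd cycle $z,h_1,u_1,h_2,u_2,\dots,h_k,u_k,z$. This is a filter.

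Give $u_i$ the track $R+2(i-1)$, give its three leaves the track $\mathrm{fill}(R+2(i-1))$, and give $z$ the track $R-2$. This schedule is feasible by (1) and (2). It is tight on every star, and $z$ has density $r/P$. By Observation 2.2, $u_i$ saturates $h_i$ in every admissible schedule.

Consider any admissible schedule, and let $Z$ be the set of idle slots of $h_1$ that $z$ blocks. The density of $z$ is at most $d(Z)$. We establish two properties of $Z$.

*No slot of $Z$ is next to an idle slot of $h_1$.* Suppose that $t$ and $t+1$ are idle on $h_i$. Then $u_i$ blocks both. A job that occupies one of two consecutive slots blocks one of them, so both slots are idle on $h_{i+1}$. By induction, if $t$ and $t+1$ are idle on $h_1$, then $u_k$ blocks both, and $z$ blocks neither.

*The set $Z$ contains no run $Q$ with $r+1$ elements.* Otherwise, both $z$ and $u_1$ block $Q$. Applying Lemma 3.1(1) $k-1$ times shows that $u_k$ blocks $Q+\delta$ for an even $\delta$ with $|\delta|\le4r-2$. The span of $Q$ has length $4r$, so this contradicts Lemma 3.1(2) for the edge $u_kz$.

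By the first property, each slot of $Z$ has a job of $h_1$ directly before it and directly after it. Thus every gap of $Z$ equals 4 or is at least 7. By the second property, at most $r-1$ consecutive gaps equal 4. Therefore $d(Z)\le r/(4r+3)$, with equality only if $Z$ is a translate of $R$. In that case, the jobs just mentioned occupy all slots outside $Z$, so $h_1$ has the track $\mathrm{fill}(Z)$. Lemma 2.4 now yields $H_r$ with $h=h_1$. ∎

By (1), a clock confines its neighbors to about half of all starting times. Placing two clocks on a further odd cycle narrows this to a window of any smaller size.

**Lemma 3.3 (Window).** *Let $P=4r+3$ and $0\le j\le2r-1$. There is a filter that accepts exactly the tracks contained in a translate of $\{0,2,\dots,2j\}+P\mathbb Z$.*

*Proof.* Attach a pendant vertex $u$ to the vertex $h$ of $H_r$, and amplify at $u$. We obtain a cactus with a bridge $hu$. The pairs of tracks on $h$ and $u$ in its tight schedules are exactly those in which $h$ has a translate of $\mathrm{fill}(R)$ and $u$ saturates $h$.

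Take two copies of this cactus, with bridges $h_0u_0$ and $h'u'$. Take also $j$ stars $K_{1,3}$ with centers $u_i$ and distinguished leaves $h_i$. Add $z$ and the edges needed to form the cycle $z,h_0,u_0,h_1,u_1,\dots,h_j,u_j,u',h',z$. The result is a cactus.

For $0\le i\le j$, give $u_i$ the track $R-2i-2$. Give $h_i$, and for $i\geq1$ also the other leaves of its star, the track $\mathrm{fill}(R-2i)$. With $R'=R+4r-2-2j$, give $u'$ the track $R'$ and $h'$ the track $\mathrm{fill}(R')$. By (1) and (2), this extends to a schedule that is tight on both copies and on all stars. By (1), $z$ can use any track inside $\{4r-4-2j,\,4r-2-2j,\dots,4r-4\}+P\mathbb Z$. Hence all claimed tracks are accepted.

Conversely, consider an admissible schedule. By Observation 2.2, it is tight on both copies and on all stars. A job of $z$ starting at $s$ blocks a slot in a maximal run of idle slots of $h_0$, and a slot in such a run of $h'$. Let these runs begin at $a$ and $a'$. Both have $r$ elements and the parity of $s$, and

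$$s\in[a-2,\,a+4r-4]\cap[a'-2,\,a'+4r-4].\tag{3}$$

By Lemma 3.1(1), $u_j$ blocks the first run shifted by an even amount of at most $2j$ in absolute value. Moreover, $u'$ blocks the second run. Lemma 3.1(2) yields $|a'-a|\ge4r-2-2j$, so the intersection in (3) has length at most $2j$.

The residues of $a$ and $a'$ modulo $P$ do not depend on the job. The difference $a'-a$ is even, and $|a'-a|<P$ by (3). As $P$ is odd, this difference is the same for all jobs of $z$. Thus $s-a$ always lies in one fixed set of at most $j+1$ consecutive even numbers. ∎

## 4 Cacti Encode Boolean Constraints

In this section, we let a distinguished machine start jobs only within one residue class modulo 7. We show that the set of starting times it uses can be programmed.

**Realizable families.** A *symmetry* is a map $x\mapsto\pm x+t$ on $\mathbb Z$. A *family* is a non-empty collection of periodic subsets of $\mathbb Z$ that have a common density and that is closed under symmetries. A *gadget* is a cactus with a root. It *realizes* a family $\mathcal F$ if the tracks of the root in tight schedules are exactly the sets $7S+t$ with $S\in\mathcal F$ and $t\in\mathbb Z$.

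We use three operations on families, where $S_i$ ranges over $\mathcal F_i$:

- $\overline{\mathcal F}$ consists of the complements of the members of $\mathcal F$.
- $\mathcal F_1\vee\dots\vee\mathcal F_k$ consists of the unions $S_1\cup\dots\cup S_k$ of minimum density.
- $\mathcal F_1\wedge\dots\wedge\mathcal F_k$ consists of the intersections $S_1\cap\dots\cap S_k$ of maximum density.

**Links.** To *link* two vertices, we take a new copy of $H_1$ and form a triangle on the two vertices and its vertex $h$. When this copy is tight, the idle slots of $h$ form a residue class modulo 7.

**Lemma 4.1.** *Let $\mathcal F,\mathcal F_1,\dots,\mathcal F_k$ be realizable.*

1. *Some filter accepts exactly the tracks $7X+t$ for which $X$ is disjoint from a member of $\mathcal F$.*
2. *The families $\overline{\mathcal F}$, $\bigvee_i\mathcal F_i$ and $\bigwedge_i\mathcal F_i$ exist and are realizable.*

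*Proof.* (1) Link a new vertex $z$ to the root of a gadget for $\mathcal F$. At $z$, glue on the filter of Lemma 3.3 with $P=7$ and $j=0$. If $X$ is disjoint from $S\in\mathcal F$, then $7X$, $7S$ and $\mathrm{fill}(7\mathbb Z)$ are pairwise compatible. So the claimed tracks are accepted. By Observation 2.2, every admissible schedule is tight on the gadget and on the copy of $H_1$.

In an admissible schedule, let $7\mathbb Z+c$ be the set of idle slots of $h$. By (1), we can write the tracks of $z$ and of the root as $7X+t$ and $7S+t'$ with $S\in\mathcal F$ and $t,t'\in\{c-2,c\}$. They block $7X+c$ and $7S+c$, respectively. Hence $X\cap S=\emptyset$.

(2) Glue the filters from (1) for $\mathcal F_1,\dots,\mathcal F_k$ and amplify. This realizes the complements of the unions of minimum density. The case $k=1$ gives complementation, and the other two operations follow by complementing. ∎

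### 4.1 Rigid sets

For a modulus $q$ and a finite set $B$, let $\langle B\rangle$ be the family of all images of $B+q\mathbb Z$ under symmetries.

Let $A$ be a finite set of positive multiples of 8, each more than three times as large as the previous one, and let $q>3\max A$. Cancelling common summands and comparing the largest remaining one shows:

$$\text{two sums of three elements of $A$ that are congruent modulo $q$ have the same summands.}\tag{4}$$

Here repetitions are allowed. The same then holds for sums of two elements.

**Observation 4.2.** *A symmetry that maps three distinct elements of $A$ into $A+q\mathbb Z$ is a translation by a multiple of $q$.*

*Proof.* Let $a,b,c$ be mapped to $a',b',c'\in A$ modulo $q$. For a reflection, $a+a'\equiv b+b'\equiv c+c'$, which contradicts (4). For a translation, $a+b'\equiv a'+b$, and so $a=a'$. ∎

**Lemma 4.3.** *For every such set $A$, there is $q>3\max A$ with $q\equiv1\pmod 3$ such that $\langle B\rangle$ is realizable for all $B\subseteq A$ with $|B|\ge2$.*

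*Proof.* For every positive difference $g$ of two elements of $A$, choose $a_g>g$ with $a_g\equiv1\pmod4$ such that neither $a_g$ nor $a_g+g/2$ is divisible by 3. Note that $a_g+g/2\equiv1\pmod 4$. Let $q\equiv1\pmod{12}$ be a common multiple of all numbers $a_g$ and $a_g+g/2$ that exceeds $3\max A$ and every $10a_g$. We proceed in three steps.

*Progressions.* Let $a\equiv1\pmod4$ divide $q$, and let $2a\ell<q$. Glue the filters of Lemma 3.3 for $(P,j)=(7q,7a\ell)$ and $(P,j)=(7a,0)$. A residue class modulo $7a$ contains at most $\ell+1$ elements of $\{0,2,\dots,14a\ell\}$. It contains that many only if they are $0,14a,\dots,14a\ell$. Hence amplification realizes $\langle\{0,2a,\dots,2a\ell\}\rangle$.

*Pairs.* Let $g$ be a positive difference in $A$, and let $a=a_g$. We claim that

$$\langle\{0,g\}\rangle=\bigl(\langle\{0,2a\}\rangle\vee\langle\{0,2a+g\}\rangle\bigr)\wedge\langle\{0,2,\dots,g\}\rangle .$$

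The three families on the right are realizable by the first step. A smallest union has three residues modulo $q$. Their cyclic distances are $2a$, $2a+g$, and one of $g$ and $4a+g$. An intersection with a member of the last family therefore has at most two residues. Two are possible, and then their distance is $g$.

*Subsets.* We claim that $\langle B\rangle=\bigvee_g\langle\{0,g\}\rangle$, where $g$ ranges over the positive differences in $B$. We calculate modulo $q$. By (4), $B$ has $|B|(|B|-1)$ distinct non-zero differences, and all of them occur in every union $S$. So $|S|\ge|B|$, and $B$ attains this bound.

Let $|S|=|B|$. Then $S$ has no other non-zero differences. Fix distinct $b_1,b_2\in B$, and translate $S$ so that it contains both. For any further $x\in S$, there are $c,c',e,e'\in B$ with $x-b_1\equiv c-c'$ and $x-b_2\equiv e-e'$. Then $b_1+c+e'\equiv b_2+c'+e$, so $b_1\in\{c',e\}$ by (4). Thus $x\equiv c$ or $x\equiv b_1+b_2-e'$.

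Suppose that $S$ contains both $c$ and $b_1+b_2-e'$ for some $c,e'\in B\setminus\{b_1,b_2\}$. Their difference is congruent to $f-f'$ for some $f,f'\in B$. This gives $c+e'+f'\equiv b_1+b_2+f$, contradicting (4). Hence $S=B$ or $S=b_1+b_2-B$. ∎

### 4.2 Choices and formulas

So far, every set repeats after $q$ steps. We now allow a new choice in each period.

**Transition formulas.** A *transition formula* $\varphi$ over a set of Boolean variables is a formula in conjunctive normal form in these variables and their primed copies. A *solution* is a periodic sequence $(x^t)_{t\in\mathbb Z}$ of assignments such that $\varphi(x^t,x^{t+1})$ holds for all $t$.

**Codes.** Fix a finite set $U$ of variables and a multiple $\kappa$ of 3 with $\kappa>4|U|+2$. Choose a set $A$ as in Section 4.1 that consists, from left to right, of four blocks $K_0,D_0,K_1,D_1$.

- Each *key* $K_i$ has $\kappa$ elements. In increasing order, they are congruent to $0,2,3,4,\dots,\kappa$ modulo 3.
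- Each *data block* $D_i$ has one element for each of the $2|U|$ literals. These elements are multiples of 3.

Take $q$ from Lemma 4.3, and define $K_{t+2}=K_t+q$ and $D_{t+2}=D_t+q$ for all $t\in\mathbb Z$. Let $(x^t)$ be a periodic sequence of assignments to a subset of $U$. Its *code* consists of all keys and, for every $t$, the elements of $D_t$ whose literals are made true by $x^t$.

**Lemma 4.4 (Choice).** *Let $t\in\{0,1\}$ and $\emptyset\ne C\subseteq D_t\cup D_{t+1}$. Consider the sets*

$$(K_t+q\mathbb Z)\cup\{c_p+pq: p\in\mathbb Z\},\tag{5}$$

*where $(c_p)$ is any periodic sequence in $C$. Their images under symmetries form a realizable family.*

*Proof.* Let $K=K_t$. Enumerate $K+q\mathbb Z$ increasingly as $(k_i)_{i\in\mathbb Z}$ with $K=\{k_1,\dots,k_\kappa\}$. The set $C$ lies between $k_\kappa$ and $k_{\kappa+1}$, and its elements are congruent to 0 or 1 modulo 3. Let $e_i=1$ if $i\equiv1\pmod\kappa$, and $e_i=0$ otherwise. Then $k_{i+1}-k_i\equiv1+e_i\pmod 3$.

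Let $Y$ be a track compatible with $7(K+q\mathbb Z)$. By Lemma 2.5, we can choose $\eta_i\in\{0,1\}$ such that slot $7k_i+2\eta_i$ is idle in $Y$. Let $w_i$ count the idle slots strictly between the $i$-th chosen slot and the next one. The number of occupied slots between them is a multiple of 3, so

$$w_i\equiv e_i+\eta_i-\eta_{i+1}\pmod3.\tag{6}$$

The right-hand side lies in $\{-1,0,1,2\}$, so it is at most $w_i$. Summing over $i$ shows that the idle slots of $Y$ have density at least $(\kappa+1)/(7q)$.

This bound is attained for every set $X$ of the form (5). Let $I$ consist of the following slots:

- $7k_i$ for $i\equiv1\pmod\kappa$, and $7k_i+2$ for all other $i$;
- $7(c_p+pq)$ if $c_p\equiv0\pmod 3$, and $7(c_p+pq)+2$ if $c_p\equiv1\pmod 3$.

All gaps of $I$ are congruent to 1 modulo 3 and larger than 1. By (1), $\mathrm{fill}(I)$ is compatible with $7X$, and $7X$ saturates it.

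We now build the gadget. Attach a pendant vertex $h$ to the root $y$ of a gadget for $\langle K\rangle$, and amplify at $h$. In tight schedules, $y$ still carries a track $7S+t'$ with $S\in\langle K\rangle$, and $h$ has idle density $(\kappa+1)/(7q)$. Each track $\mathrm{fill}(I)$ from above occurs on $h$. Attach a pendant vertex $z$ to $h$. At $z$, glue on the filter of Lemma 4.1(1) for $\overline{\langle K\cup C\rangle}$. This family is realizable because, modulo $q$, the set $K\cup C$ is a subset of $A$.

The resulting filter accepts $7X$ for every set $X$ of the form (5). By Lemma 2.5, it accepts no denser track. By Lemma 2.4, it remains to show that all best schedules are of this kind.

In a best schedule, $z$ saturates $h$. After applying a symmetry, $z$ has a track $7X$ with $X\subseteq(K\cup C)+q\mathbb Z$. Each job of $y$ blocks an idle slot of $h$, and some job of $z$ blocks that slot too. The starting times of these two jobs differ by $0$ or $\pm2$. Since these numbers are distinct modulo 7, the difference is the same for all jobs of $y$. Thus $X$ contains a member of $\langle K\rangle$, which is $K+q\mathbb Z$ by Observation 4.2.

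We may therefore apply (6) to the track of $h$. By saturation, $w_i$ is the number of elements of $X$ strictly between $k_i$ and $k_{i+1}$. In particular, $w_1=\dots=w_{\kappa-1}=0$, which forces $\eta_1=0$ and $\eta_2=\dots=\eta_\kappa=1$. The same holds in every period. Hence $\eta_{\kappa+1}=0$ and $w_\kappa\ge1$, and likewise $X$ meets $C+pq$ for every $p$. By its density, $X$ contains exactly one element of each of these sets. ∎

**Theorem 4.5 (Universality).** *Let $\varphi$ be a transition formula over a subset of $U$ that has a solution. Let $\mathcal E(\varphi)$ consist of the codes of its solutions and their images under symmetries. Then a cactus realizes $\mathcal E(\varphi)$.*

*Proof.* Add the clause $v\vee\neg v$ for every variable $v$ of the subset. For every clause and each $t\in\{0,1\}$, let $C$ consist of the elements of $D_t$ for its unprimed literals and the elements of $D_{t+1}$ for its primed literals. Let $\mathcal F_1,\dots,\mathcal F_k$ be the corresponding families from Lemma 4.4. We claim that

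$$\mathcal E(\varphi)=\langle K_0\cup K_1\rangle\vee\mathcal F_1\vee\dots\vee\mathcal F_k.$$

Consider a union of members, and apply a symmetry so that the first member is $(K_0\cup K_1)+q\mathbb Z$. If all other members are of the form (5), then the union lies in $A+q\mathbb Z$. It then has density at most $(2\kappa+4|U|)/q$. Otherwise, by Observation 4.2, the key of some member has at least $\kappa-2$ residues outside $A$. The density is then at least $(3\kappa-2)/q$, which is larger.

So in a union of minimum density, all other members are of the form (5). Such a union consists of the keys and a selection of literals that meets every clause at every step. In particular, it selects at least one literal per variable and step. It selects exactly one if and only if it is the code of a solution. Every such code arises as a union, and at least one exists. The claim follows, and Lemma 4.1 completes the proof. ∎

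## 5 Hardness on Cacti

In this section, we prove our main result. Recall that a graph has *bandwidth* at most $\beta$ if its vertices can be ordered so that adjacent vertices are at most $\beta$ positions apart. Its degrees are then at most $2\beta$.

**Theorem 5.1.** *There is a constant $\beta$ such that the following holds on cacti whose bandwidth and cycle lengths are at most $\beta$. Deciding whether $\mathrm{OPT}(G,n)\le T$ is PSPACE-complete for binary $n$ and NP-complete for unary $n$. For every fixed $\gamma\in(0,1]$, both hardness results also hold for distinguishing $\mathrm{OPT}(G,n)\le T$ from $\mathrm{OPT}(G,n)>T+n^{1-\gamma}$.*

The gadgets of Theorem 4.5 may be huge compared to their formulas. We therefore use only finitely many of them and store the input in their arrangement.

### 5.1 Chains of formulas

A *chain* of width $b$ is a sequence $\varphi_1,\dots,\varphi_N$ of transition formulas, each over two vectors of $b$ variables. A *table* consists of vectors $x_j^t\in\{0,1\}^b$, for $0\le j\le N$ and $t$ in an interval of integers, such that

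$$\varphi_j\bigl(x_{j-1}^t,x_j^t,x_{j-1}^{t+1},x_j^{t+1}\bigr)$$

holds whenever it is defined. The *height* of the table is the number of values of $t$. A *periodic table* is defined for all $t\in\mathbb Z$ and is periodic in $t$. The next lemma is a routine encoding of computations.

**Lemma 5.2.** *For every language in PSPACE, there are a constant $b$ and a polynomial-time algorithm that maps each word to a chain of width $b$ and a number $L$ as follows. If the word is in the language, the chain has a periodic table. Otherwise, it has no table of height $L$. For a language in NP, $L$ can be chosen polynomially bounded.*

*Proof.* Take a one-tape Turing machine for the language, and regard halting configurations as their own successors. Choose a polynomially bounded $N$ such that the machine uses at most $N$ cells and fewer than $\mu$ steps. In the PSPACE case, let $\mu=2^N$. In the NP case, the machine is nondeterministic and $\mu=N$.

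A *row* is a string of length $N$ that holds a configuration $c$ and a counter $i$ modulo $\mu$. The counter is written in binary or as the position of a single mark, respectively. Consecutive rows $(c,i)$ and $(c',i')$ must be well formed and satisfy:

- $i'\equiv i+1\pmod\mu$;
- if $i=0$, then $c$ is the initial configuration;
- if $i=\mu-1$, then $c$ is accepting, and otherwise $c'$ is a successor of $c$.

A fixed finite automaton can check these conditions by reading both rows and the initial configuration in parallel. Let $x_j^t$ encode the $j$-th symbol of row $t$ and the state of the automaton after reading $j$ symbols of rows $t$ and $t+1$. The formula $\varphi_j$ checks one transition and has the $j$-th symbol of the initial configuration built in. In addition, $\varphi_1$ checks the initial state of the automaton and $\varphi_N$ checks acceptance.

Repeating an accepting computation gives a periodic table. Conversely, every table of height $L=2\mu+1$ contains a full pass of the counter, and thus an accepting computation. ∎

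**Lemma 5.3.** *For every $b$, there are $\beta,\varepsilon>0$ with the following property. Given a chain $\varphi_1,\dots,\varphi_N$ of width $b$ in which each formula has a solution, we can compute in polynomial time a cactus $G$ and a rational number $\rho^*$ such that:*

1. *$G$ has $\Theta(N)$ vertices, and its bandwidth and cycle lengths are at most $\beta$;*
2. *if the chain has a periodic table, then $\rho(G)=\rho^*$;*
3. *if the chain has no table of height $L$, then $\rho(G)\le\rho^*-\varepsilon/(L+N)$.*

*Proof.* Let $U$ consist of two disjoint banks $U_0,U_1$ of $b$ variables each. We store $x_j$ in bank $U_{j\bmod2}$, so that every $\varphi_j$ is a transition formula over $U$. The graph $G$ is built as follows.

- For $1\le j\le N$, take a gadget for $\overline{\mathcal E(\varphi_j)}$ with root $v_j$.
- For $1\le j<N$, take a gadget for $\mathcal E(\psi_j)$ with root $y_j$, where $\psi_j$ is the formula over $U_{j\bmod 2}$ without clauses.
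- Link $y_j$ to $v_j$ and to $v_{j+1}$.

The *parts* of $G$ are these gadgets and the copies of $H_1$ in the links. Let $\rho^*$ be the sum of their maximum throughputs. Up to equivalence, there are finitely many formulas of width $b$, so the parts come from a fixed finite list. They are joined by a chain of triangles. This gives the running time and (1).

Given a periodic table, let $S_j$ be the code of $(x_{j-1}^t,x_j^t)_t$ and let $S'_j$ be the code of $(x_j^t)_t$. Give $v_j$ the track $7(\mathbb Z\setminus S_j)$, give $y_j$ the track $7S_j'$, and use $\mathrm{fill}(7\mathbb Z)$ in all links. Since $S_j'\subseteq S_j\cap S_{j+1}$, this extends to a schedule that is tight on all parts. This proves (2).

For (3), we use the following claim.

**Claim.** *There is a constant $c$ with the following property. If, on an interval $J$ of length $c(L+N)$, a periodic schedule of $G$ agrees on each part with a tight schedule of that part, then the chain has a table of height $L$.*

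On $J$, the track of $v_j$ agrees with $\sigma_j(7(\mathbb Z\setminus S_j))$, and that of $y_j$ agrees with $\tau_j(7S_j')$. Here $\sigma_j,\tau_j$ are symmetries, and $S_j,S_j'$ are codes of solutions of $\varphi_j$ and $\psi_j$.

Consider the link between $y_j$ and $v_i$, where $i\in\{j,j+1\}$. For large $c$, both machines have jobs well inside $J$. By (1) of Section 2, each of these jobs starts 0 or 2 slots before an idle slot of the link. Hence $\sigma_i(7\mathbb Z)=\tau_j(7\mathbb Z)+\delta$ for some $\delta\in\{-2,0,2\}$. Define a symmetry $\pi$ by $\sigma_i(7\pi(x))=\tau_j(7x)+\delta$.

Let $x\in S'_j$ be such that $\tau_j(7x)$ lies in $J$, at distance at least 2 from its ends. As $y_j$ and $v_i$ are adjacent, $v_i$ starts no job at $\tau_j(7x)+\delta$. This means that $\pi(x)\in S_i$. For large $c$, this applies to all elements of some key. By Observation 4.2, $\pi$ is a translation by a multiple of $q$.

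Translating a code by a multiple of $q$ merely renumbers the steps of its solution. Proceeding along $v_1,y_1,v_2,\dots,v_N$, we may thus assume that $\pi$ is the identity for every link. Then every $\sigma_j$ and $\tau_j$ differs from $\sigma_1$ by a translation of at most $4N$.

For large $c$, there are $L$ consecutive steps $t$ for which $\sigma_1(7D_t)$ lies in $J$ at distance at least $4N+2$ from its ends. For these steps, $S_j'\cap D_t\subseteq S_j\cap S_{j+1}$ holds for all $j<N$. So the solutions of $\varphi_j$ and $\varphi_{j+1}$ agree on the bank that stores $x_j$. Together they form a table of height $L$, which proves the claim.

Now suppose that there is no such table, and take any periodic schedule of $G$. Apply Lemma 2.3 to each part. By the claim, every interval of length $c(L+N)$ contains an exceptional time of some part. The densities of the exceptional sets therefore sum to $\Omega(1/(L+N))$. As there are finitely many types of parts, (3) follows. ∎

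*Proof of Theorem 5.1.* For membership in PSPACE, guess a walk in the state graph, storing only the current state, the time and the number of jobs. Savitch's theorem removes the nondeterminism. For unary $n$, a schedule of makespan at most $\min\{T,3n\}$ is a polynomial certificate.

For hardness, apply Lemma 5.2 to a PSPACE-complete language and to an NP-complete language, respectively. If some formula of the chain has no solution, which can be looked up in a finite list, output a fixed no-instance. Otherwise, construct $G$ and $\rho^*$ by Lemma 5.3, where we may take $\varepsilon$ rational. Set

$$\Delta=\frac{\varepsilon}{(L+N)(\rho^*)^2},\qquad n=\lceil4/\Delta\rceil^{\lceil1/\gamma\rceil},\qquad T=\lceil n/\rho^*\rceil+2 .$$

The number $n$ has polynomially many bits, and it is polynomially bounded in the NP case. For a yes-instance, Lemma 2.1 gives $\mathrm{OPT}(G,n)\le T$. For a no-instance, it gives

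$$\mathrm{OPT}(G,n)\ \ge\ \frac n{\rho(G)}\ \ge\ \frac n{\rho^*}+n\Delta\ \ge\ \frac n{\rho^*}+4n^{1-\gamma}\ >\ T+n^{1-\gamma}.\qquad∎$$

### 5.2 Periods and approximation

The blocks of length 12 in [2] give tight schedules of period 12 on bipartite graphs. The following lower bound for cacti needs no complexity assumption.

**Theorem 5.4.** *Every graph on $m$ machines has a tight schedule of period at most $3^m$. There are arbitrarily large cacti of bounded bandwidth and cycle length on which every tight schedule has period $2^{\Omega(m)}$.*

*Proof.* The upper bound was noted in Section 2. For the lower bound, take the chain with an $N$-bit counter from the proof of Lemma 5.2, for a machine that accepts immediately. Let $G$ be the cactus of Lemma 5.3. Every tight schedule of $G$ is tight on all parts. The proof of the claim, with $J=\mathbb Z$, shows that the codes $S_j$ describe a table for all $t\in\mathbb Z$.

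Let $p$ be a period of the schedule. Then $7\mid p$, and translation by $p/7$ preserves every $S_j$. By Observation 4.2, $q$ divides $p/7$, so the table has period $2p/(7q)$. Because of the counter, this number is a multiple of $2^N$. As $m=\Theta(N)$, the bound follows. ∎

Since $\mathrm{OPT}(G,n)$ is an integer of size at most $3n$, Theorem 5.1 excludes a fully polynomial approximation scheme on cacti unless $\mathrm P=\mathrm{NP}$. A simple argument shows that it cannot be strengthened to a constant-factor gap.

**Proposition 5.5.** *On graphs of bounded treewidth, a compact description of a schedule with makespan at most $(1+\varepsilon)\mathrm{OPT}(G,n)$ can be computed in time $2^{O(1/\varepsilon)}\,\mathrm{poly}(m,\log n)$.*

*Proof.* Let $T_0=\lceil5/\varepsilon\rceil+2$. For each $T\le T_0$, dynamic programming over a tree decomposition finds a schedule of makespan at most $T$ with the maximum number $f(T)$ of jobs. It needs at most $2^{T}$ states per machine. If $n\le f(T_0)$, this solves the instance exactly.

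Otherwise, $\mathrm{OPT}(G,n)>T_0$. Repeat the schedule for $T_0$ exactly $\lfloor n/f(T_0)\rfloor$ times, and append an optimal schedule for the remaining jobs. The proof of Lemma 2.1 shows that $f(T_0)\ge\rho(G)(T_0-2)$. By Lemma 2.1, the makespan is at most

$$\frac{T_0}{T_0-2}\cdot\frac n{\rho(G)}+3\le\Bigl(1+\frac5{T_0-2}\Bigr)\mathrm{OPT}(G,n).\qquad∎$$

## 6 Conclusion

For unit jobs, the step from trees to cacti turns a polynomial problem with period 12 into a PSPACE-complete problem with exponential periods. In particular, efficient access to maximum independent sets and maximum induced bipartite subgraphs does not suffice for exact scheduling, unless $\mathrm P=\mathrm{PSPACE}$.

Our bounds on degrees and cycle lengths are very large, and we have not estimated them. It would be interesting to know whether hardness persists for small degrees or for unit disk graphs, which model spatial conflicts. The shortest clock uses cycles of length five, so cacti whose cycles are all triangles are a natural candidate for an exact algorithm. Finally, our proofs are specific to unit jobs, and we leave open which other job parameters allow a universality theorem.
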